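# Near-optimal aggregation for two-grid methods with arbitrary SPD matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of aggregates in two-grid methods with unsmoothed aggregation, one coarse unknown per aggregate and Jacobi smoothing. For every symmetric positive definite $n\times n$ matrix, every $k<n$ and every $0<\varepsilon\le1$, we compute in polynomial time at most $\lceil(1+\varepsilon)k\rceil$ aggregates whose two-grid constant is within a factor $C\varepsilon^{-3}$ of the best one attainable with $k$ aggregates. The constant $C$ is absolute. No sparsity or diagonal dominance is assumed, and the aggregates need not be connected. The proof rounds a semidefinite relaxation with a loss independent of $n$ and $k$. For generalized diagonally dominant matrices, the comparison extends to all prolongations of rank $k$, at the cost of a further factor $\ln(3n/(\varepsilon k))$. A logarithm of the coarsening ratio is unavoidable in that comparison.

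## 1. Introduction

This paper concerns two-grid methods for a linear system

$$Ax=b \tag{1.1}$$

whose $n\times n$ matrix is symmetric positive definite (SPD). Once a simple smoother is fixed, the convergence of such a method is determined by its prolongation. In coarsening by aggregation, each fine unknown is interpolated from at most one coarse unknown, so the coarse matrix never has more nonzero entries than $A$. The design problem is to obtain fast convergence with few aggregates.

Napov and Notay [18] showed how to assess a given aggregation. If $A$ is the sum of a block diagonal matrix and a remainder, both nonnegative definite, then the two-grid constant is bounded by the worst quality of an individual aggregate. They constructed such splittings for diagonally dominant matrices, and proposed using the analysis to guide aggregation algorithms. This led to a method for diagonally dominant M-matrices in which the quality is guaranteed but the number of aggregates is not [19]. Local estimates of this type remain in use [11], and matching heuristics are available for general SPD matrices [6]. These works do not compare the computed aggregation with the best one.

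The best prolongation of rank $k$ is known when no structure is imposed. It consists of $k$ eigenvectors and is generally dense [4, 23]. For aggregation the problem is combinatorial, and amounts to $k$-means clustering with the error measured in the spectral norm. Projecting on $k$ principal directions before clustering, as in [15], loses a factor proportional to $k$. For graph Laplacians, there are partitions with a constant reduction factor for planar or bounded degree graphs [14], partitions whose quality is within factors polynomial in $k$ of an eigenvalue bound [20], and a posteriori spectral estimates [16]. Since $k$ is proportional to $n$ in multigrid, a loss that grows with $k$ destroys mesh independence.

Here we show that the best aggregation of any SPD matrix is characterized by a semidefinite program, up to a fraction $\varepsilon$ of additional aggregates and a factor $C\varepsilon^{-3}$ in the two-grid constant. An aggregation achieving this bound is computed in polynomial time. We know of no earlier guarantee of this kind that is independent of the problem size. The program searches over splittings of $A$ like those of [18], with block diagonal structure replaced by generalized diagonal dominance. The main step is to recover aggregates from such a splitting.

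For matrices that are themselves generalized diagonally dominant, and for fixed $\varepsilon$, it follows that aggregation is within a logarithm of the coarsening ratio of the optimal dense prolongation. These results are theoretical: the constants are large, and the aggregates may be disconnected in the graph of $A$.

Section 2 sets out the two-grid framework. The main results are stated in Section 3, and the aggregates are constructed in Section 4. Section 5 treats diagonally dominant matrices, and Section 6 treats nested aggregations.

## 2. Aggregation-based two-grid schemes

An *aggregation* is an $n\times n_c$ matrix $P$ with no zero column and at most one nonzero entry in each row. The supports of its columns are the *aggregates*. As in [18], a zero row represents an unknown left outside all aggregates. If desired, these unknowns can be collected in one further aggregate, which does not worsen convergence. We call $P$ *piecewise constant* if its nonzero entries equal $1$.

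Let $D$ be a positive diagonal matrix, typically $\operatorname{diag}(A)$, and let $\omega^{-1}\ge\lambda_{\max}(D^{-1}A)$. With one damped Jacobi step, the iteration matrix is

$$E_{TG}=\bigl(I-P(P^TAP)^{-1}P^TA\bigr)(I-\omega D^{-1}A).$$

For $n_c<n$, the two-grid identity of [10], in the form given in [18, Theorem 3.1], reads

$$\rho(E_{TG})=1-\frac{\omega}{\mu_D(P)},\qquad \mu_D(P)=\max_{v\ne0}\ \min_{v_c}\frac{\|v-Pv_c\|_D^2}{\|v\|_A^2}. \tag{2.1}$$

Thus minimizing the convergence factor means minimizing the *two-grid constant* $\mu_D(P)$. For another smoother, $D$ is replaced in this constant by an SPD matrix $X$. If $c_1D\preceq X\preceq c_2D$, our comparisons between prolongations carry over with an extra factor $c_2/c_1$.

For an integer $1\le k<n$, let $\mu_{\rm agg}(k)$ be the infimum of $\mu_D(P)$ over aggregations with $n_c\le k$. Let $\mu^c_{\rm agg}(k)$ be the same quantity for piecewise constant aggregations. Eigenvalues are numbered in increasing order. By the min–max principle, every prolongation of rank at most $k$ satisfies

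$$\mu_D(P)\ge 1/\lambda_{k+1}(D^{-1}A), \tag{2.2}$$

with equality when its columns are the first $k$ eigenvectors.

Set $\hat A=D^{-1/2}AD^{-1/2}$ and $\hat P=D^{1/2}P$, and let $\pi$ be the orthogonal projector onto the range of $\hat P$. Then

$$\mu_D(P)\le\mu\iff I-\pi\preceq\mu\hat A. \tag{2.3}$$

We allow $n_c=0$, in which case $\pi=0$.

Throughout, $\preceq$ is the semidefinite order, while $\le$ and $|\cdot|$ act entrywise. The letter $C$ denotes absolute constants, and $0<\varepsilon\le1$. Costs are counted in exact arithmetic, a symmetric eigendecomposition being charged $O(n^3)$ operations.

## 3. Algebraic analysis

The projector of an aggregation satisfies $\|\pi\|_F^2=n_c$. Moreover, $|\pi|$ is the projector associated with $|\hat P|$, so $\|\,|\pi|\,\|_2\le1$. The next theorem shows that any symmetric matrix satisfying these two norm bounds can be replaced by the projector of an aggregation.

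For symmetric $Z$, the condition $\|\,|Z|\,\|_2\le1$ holds if and only if $|Z|\varphi\le\varphi$ for some positive vector $\varphi$. One obtains $\varphi$ from the Perron vectors of the irreducible diagonal blocks of $|Z|$.

**Theorem 3.1.** *Let $Z$ be a symmetric $n\times n$ matrix, $\varphi$ a positive vector and $k\ge1$ a real number such that*

$$|Z|\varphi\le\varphi,\qquad \|Z\|_F^2\le k .$$

*There is an aggregation $\hat P$ with at most $\lceil(1+\varepsilon)k\rceil$ columns whose orthogonal projector satisfies*

$$I-\pi\preceq C\varepsilon^{-3}(I-Z). \tag{3.1}$$

*A nonzero entry in row $x$ of $\hat P$ equals $\pm\varphi_x$, and equals $\varphi_x$ if $Z\ge0$. The matrix $\hat P$ is computed deterministically in a number of operations polynomial in $n$.*

The proof occupies Section 4. To apply the theorem, define

$$\mu_{\rm rel}(k)=\min\bigl\{\mu:\ Z=Z^T,\ \ I-Z\preceq\mu\hat A,\ \ \|Z\|_F^2\le k,\ \ \|\,|Z|\,\|_2\le1\bigr\}. \tag{3.2}$$

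This is a semidefinite program, because its last constraint says that $-Y\le Z\le Y$ for some symmetric $Y\preceq I$. Define $\mu^c_{\rm rel}(k)$ by replacing that constraint with $Z\ge0$ and $Z\varphi\le\varphi$, where $\varphi=D^{1/2}\mathbf 1$.

**Theorem 3.2.** *Let $A$ be SPD, let $D$ be positive diagonal, and let $1\le k<n$ be an integer. One can compute an aggregation $P$ with at most $\lceil(1+\varepsilon)k\rceil$ aggregates such that*

$$\mu_D(P)\le C\varepsilon^{-3}\mu_{\rm rel}(k),\qquad\text{where}\qquad \mu_{\rm rel}(k)\le\mu_{\rm agg}(k). \tag{3.3}$$

*The same holds with a piecewise constant $P$ and with $\mu^c_{\rm rel}$, $\mu^c_{\rm agg}$. The cost is polynomial in $n$ and in the logarithms of the condition numbers of $A$ and $D$.*

*Proof.* By (2.3), an aggregation with at most $k$ columns gives a feasible point $Z=\pi$, $\mu=\mu_D$. If it is piecewise constant, then also $\pi\ge0$ and $\pi\varphi\le\varphi$ for $\varphi=D^{1/2}\mathbf 1$. This proves the second inequality in both cases.

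Taking $Z=0$ bounds either minimum above by $\|\hat A^{-1}\|_2$. Since $\operatorname{tr}(I-Z)\ge n-\sqrt{nk}\ge1/2$, either minimum is at least $1/(2\operatorname{tr}\hat A)$. The admissible matrices $Z$ form a convex set of Frobenius radius at most $\sqrt n$. This set contains a ball whose inverse radius is polynomial in $n$ and the condition number of $D$. The ellipsoid method [12] therefore finds, at the stated cost, a feasible pair $(Z,\mu)$ with $\mu$ at most twice the minimum.

Apply Theorem 3.1 to this $Z$ and set $P=D^{-1/2}\hat P$. Then $I-\pi\preceq C\varepsilon^{-3}\mu\hat A$, and (2.3) gives the first inequality. In the piecewise constant case the nonzero entries of $P$ equal $1$. ∎

The program has a direct interpretation in terms of splittings. Call a symmetric matrix $H$ *generalized diagonally dominant* if, for some positive vector $\varphi$,

$$H_{xx}\varphi_x\ge\sum_{y\ne x}|H_{xy}|\varphi_y\qquad\text{for all }x. \tag{3.4}$$

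Such a matrix is nonnegative definite. A feasible point of (3.2) gives

$$A=A_h+A_r,\qquad A_h=\mu^{-1}D^{1/2}(I-Z)D^{1/2},$$

where $A_h$ is generalized diagonally dominant and $A_r\succeq0$. By Theorem 3.2, a splitting of this form is necessary for a good aggregation to exist, and is also sufficient up to the stated losses.

The factor in (3.3) must grow as $\varepsilon\to0$. Take $A=D=I$ and $k=\lceil n/(1+2\varepsilon)\rceil$. The choice $Z=\sqrt{k/n}\,I$ gives $\mu_{\rm rel}(k)\le\varepsilon$. For large $n$ we have $\lceil(1+\varepsilon)k\rceil<n$, so every admissible $P$ has $\mu_D(P)=1$. The factor is therefore at least $1/\varepsilon$.

The piecewise constant program is a spectral norm variant of the $k$-means relaxation of Peng and Wei [21]. Rounding for $k$-means must preserve one sum of squared distances. The matrix inequality (3.1) requires a single partition that works for all vectors at once.

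## 4. Construction of the aggregates

We first select $O(k)$ weighted averages to serve as coarse values. Each unknown is assigned to them fractionally by following a flow, and the assignment is then made integral. A second pass reduces the number of aggregates to $\lceil(1+\varepsilon)k\rceil$.

### 4.1. Preliminaries

We use the barrier method of Batson, Spielman and Srivastava [2] in the following form.

**Lemma 4.1.** *Let $B\succ0$ and $S,X,Y\succeq0$. Set $R=B^{-1}$ and $W=RSR$. If*

$$\operatorname{tr}RX\le\tfrac14,\qquad \operatorname{tr}RY\le\tfrac14,\qquad 3\operatorname{tr}WX\le\operatorname{tr}WY,$$

*then $B+Y-X\succ0$ and $\operatorname{tr}S(B+Y-X)^{-1}\le\operatorname{tr}SB^{-1}$.*

*Proof.* The eigenvalues of $R^{1/2}XR^{1/2}$ and $R^{1/2}YR^{1/2}$ lie in $[0,1/4]$. In particular $B-2X\succ0$. On this interval, $(1-2s)^{-1}\le1+4s$ and $(1+2s)^{-1}\le1-\frac43s$. Convexity of the matrix inverse gives

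$$(B+Y-X)^{-1}\preceq\tfrac12(B+2Y)^{-1}+\tfrac12(B-2X)^{-1}\preceq R-\tfrac23RYR+2RXR .$$

Take the trace against $S$. ∎

The next lemma selects the coarse values. It combines features of several extensions of [2]: two families of matrices [3], terms of arbitrary rank [8], and a trace in place of the dimension [5].

**Lemma 4.2.** *Let $E_1,\dots,E_n\succeq0$ have order $N\le4k$ and satisfy $\sum_zE_z\preceq I$. Let $a_1,\dots,a_n\in\mathbb R^n$ be such that $S=\sum_za_za_z^T$ has trace at most $k$. One can compute weights $s_z\ge0$, at most $\lceil100k\rceil$ of them nonzero, such that*

$$\sum_zs_zE_z\preceq21I,\qquad \sum_zs_za_za_z^T\succ S-\tfrac12I .$$

*Proof.* We may assume $S\ne0$. Start with zero weights and perform $r=\lceil100k\rceil$ steps, each increasing one weight. After $j$ steps, put

$$B_1=\tfrac12I+\sum_zs_za_za_z^T-\frac jrS,\qquad B_2=\Bigl(3+\frac{18j}r\Bigr)I-\sum_zs_zE_z .$$

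We maintain $B_1,B_2\succ0$, $\operatorname{tr}SB_1^{-1}\le2k$ and $\operatorname{tr}B_2^{-1}\le4k/3$. These conditions hold for $j=0$, and for $j=r$ they imply the lemma.

Write $R_i=B_i^{-1}$, $W_1=R_1SR_1$ and $W_2=R_2^2$. Draw $z$ with probability $p_z=a_z^TW_1a_z/\operatorname{tr}W_1S$, and increase its weight by $s=3/(rp_z)$. Then $B_i$ changes by $Y_i-X_i$, where

$$X_1=S/r,\qquad Y_1=sa_za_z^T,\qquad X_2=sE_z,\qquad Y_2=18I/r .$$

Every outcome satisfies $\operatorname{tr}R_1X_1\le0.02$, $\operatorname{tr}R_2Y_2\le0.24$ and $3\operatorname{tr}W_1X_1=\operatorname{tr}W_1Y_1$. Moreover,

$$\mathbb E\operatorname{tr}R_1Y_1\le0.06,\qquad \mathbb E\operatorname{tr}R_2X_2\le0.04,\qquad \mathbb E\,3\operatorname{tr}W_2X_2\le\tfrac12\operatorname{tr}W_2Y_2 .$$

By Markov's inequality, the three remaining hypotheses of Lemma 4.1 fail with total probability at most $0.24+0.16+0.5<1$. (If $N=0$, the conditions on $B_2$ are void.) Some $z$ therefore preserves all the conditions, and it is found by trying every index. ∎

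The third lemma turns an eigenvalue bound into a fractional assignment. It uses the weighted path argument of [9, 13] in the reverse direction: the paths are deduced from the eigenvalue bound.

**Lemma 4.3.** *Let $F$ and $T$ be disjoint finite sets. Give each unordered pair of distinct points of $F\cup T$ a weight $w_{xy}\ge0$ and a sign $\sigma_{xy}=\pm1$. Let $m_x>0$ for $x\in F$, and let $\lambda>0$. Suppose that every nonzero $g$ vanishing on $T$ satisfies*

$$\sum_{\{x,y\}}w_{xy}(g_x-g_y)^2>\lambda\sum_{x\in F}m_xg_x^2. \tag{4.1}$$

*Then one can compute, for each $x\in F$, the distribution of a random pair $(t_x,\eta_x)\in T\times\{\pm1\}$ such that every $f$ on $F\cup T$ satisfies*

$$\sum_{x\in F}m_x\,\mathbb E(f_x-\eta_xf_{t_x})^2\le\frac1\lambda\sum_{\{x,y\}}w_{xy}(f_x-\sigma_{xy}f_y)^2. \tag{4.2}$$

*If all $\sigma_{xy}$ equal $1$, so do all $\eta_x$.*

*Proof.* Set $h=0$ on $T$ and solve

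$$\sum_yw_{xy}(h_x-h_y)-\lambda m_xh_x=1,\qquad x\in F.$$

The matrix of this system is SPD by (4.1), and its off-diagonal entries are nonpositive. Its inverse is thus nonnegative, and $h>0$ on $F$. Define

$$b_x=1+\lambda m_xh_x,\qquad J_{xy}=w_{xy}\max(h_x-h_y,0),\qquad O_x=\sum_yJ_{xy}.$$

The equations for $h$ become

$$O_x=b_x+\sum_{y\in F}J_{yx}>0,\qquad x\in F. \tag{4.3}$$

Consider the walk that moves from $x\in F$ to $y$ with probability $J_{xy}/O_x$ and stops in $T$. It terminates because $h$ decreases strictly at each step. For the walk started at $x$, let $t_x$ be its endpoint and $\eta_x$ the product of the signs along it. Their distributions are computed recursively, in order of increasing $h$.

Start a mass $b_x$ at each $x\in F$. The total masses $o_x$ that pass through the nodes satisfy $o_x=b_x+\sum_{y\in F}o_yJ_{yx}/O_y$. This system is triangular with unit diagonal, so (4.3) gives $o=O$. The mass that moves from $x$ to $y$ is therefore $J_{xy}$.

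Along a path $x=x_0,\dots,x_\ell=t_x$, the decrements of $h$ sum to $h_x$. Telescoping and the Cauchy–Schwarz inequality give

$$(f_x-\eta_xf_{t_x})^2\le h_x\sum_{i<\ell}\frac{(f_{x_i}-\sigma_{x_ix_{i+1}}f_{x_{i+1}})^2}{h_{x_i}-h_{x_{i+1}}}.$$

Multiply by $m_x$, use $m_xh_x\le b_x/\lambda$, take expectations and sum over $x$. The left side of (4.2) is then at most

$$\frac1\lambda\sum_{h_x>h_y}J_{xy}\frac{(f_x-\sigma_{xy}f_y)^2}{h_x-h_y},$$

which is at most the right side. ∎

The fourth lemma makes the assignment integral. It is a weak relative of the theorem of Marcus, Spielman and Srivastava [17]. Allowing a few exceptions makes it elementary and constructive.

**Lemma 4.4.** *Let $X_x$, $x\in F$, be random nonnegative definite matrices of order $N$, each with finitely many values, such that $\sum_x\mathbb EX_x\preceq I$. Let $\theta>0$. For all but at most $20N/\theta$ indices $x$, one can select a value of $X_x$ so that the selected values sum to at most $(\theta+5)I$.*

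*Proof.* Select values one at a time, and set

$$B=(\theta+5)I-\sum_{x\ \rm selected}X_x-5\sum_{x\ \rm remaining}\mathbb EX_x .$$

Initially $B\succeq\theta I$. We maintain $B\succ0$ and $\operatorname{tr}R\le N/\theta$, where $R=B^{-1}$.

If more than $20N/\theta$ indices remain, one of them satisfies $\operatorname{tr}(R\,\mathbb EX_x)\le1/20$. Put $Y=5\,\mathbb EX_x$, so that $\operatorname{tr}RY\le1/4$. The events

$$\operatorname{tr}RX_x>\tfrac14\qquad\text{and}\qquad 3\operatorname{tr}R^2X_x>\operatorname{tr}R^2Y$$

have probabilities at most $1/5$ and $3/5$. Select a value for which neither occurs. Lemma 4.1 with $S=I$ shows that both conditions persist. When the process stops, $B\succ0$ gives the claim. ∎

Finally, we need the restricted invertibility theorem of Spielman and Srivastava [22]. Applied to $G^{1/2}$ and the coordinate vectors, it reads as follows.

**Lemma 4.5** ([22])**.** *Let $G\succeq0$ be a nonzero matrix of order $N$, and let $0<\delta<1$. One can find in polynomial time an index set $F$ such that*

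$$|F|\ge\Bigl\lfloor(1-\delta)^2\frac{\operatorname{tr}G}{\|G\|_2}\Bigr\rfloor,\qquad G_{FF}\succeq\delta^2\,\frac{\operatorname{tr}G}{N}\,I .$$

### 4.2. An aggregation of size $O(k)$

We now prove Theorem 3.1. If $k\ge n$, take $\hat P=\operatorname{diag}(\varphi)$. Otherwise set $L=I-Z$, so that $0\preceq L\preceq2I$, and define

$$m_x=\varphi_x^2,\qquad w_{xy}=\varphi_x|Z_{xy}|\varphi_y,\qquad w_{x0}=m_x-\sum_{y=1}^nw_{xy}\ge0 .$$

Let $\sigma_{xy}$ be the sign of $Z_{xy}$, taken as $1$ when $Z_{xy}=0$. The index $0$ denotes an additional node, with $\sigma_{x0}=1$. To a vector $v$ we associate $f_x=v_x/\varphi_x$ and $f_0=0$. Expanding the squares gives

$$v^TLv=\sum_xw_{x0}f_x^2+\tfrac12\sum_{x,y=1}^nw_{xy}(f_x-\sigma_{xy}f_y)^2. \tag{4.4}$$

The same identity with all signs equal to $1$ represents $v^T(I-|Z|)v$.

Let $U$ be spanned by the eigenvectors of $Z$ with eigenvalue greater than $1/2$. Then $\dim U\le4k$, and $L\succeq\frac12I$ on $U^\perp$. We shall apply Lemmas 4.2 and 4.4 to nonnegative quadratic forms on $U$ that are bounded by multiples of $v^TLv$. These forms vanish on $\ker L$, so we represent them as matrices in an $L$-orthonormal basis of $U/\ker L$.

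*Step 1: coarse values.* For $z=1,\dots,n$, put

$$c_z=\frac{(Zv)_z}{\varphi_z}=\frac1{m_z}\sum_{x=1}^nw_{xz}\sigma_{xz}f_x,\qquad Q_z(v)=\sum_{x=1}^nw_{xz}(f_x-\sigma_{xz}c_z)^2 .$$

Since $\sum_xw_{xz}\le m_z$, we have $Q_z(v)\le\sum_xw_{xz}f_x^2-(Zv)_z^2$. Hence

$$\sum_zQ_z(v)\le v^T(I-Z^2)v\le2\,v^TLv .$$

Let $a_z$ be column $z$ of $|Z|$. Then $\sum_za_za_z^T=|Z|^2$ has trace $\|Z\|_F^2\le k$. Lemma 4.2, applied with the forms $Q_z/2$ on $U$, gives at most $\lceil100k\rceil$ nonzero weights such that

$$\sum_zs_zQ_z(v)\le42\,v^TLv\quad(v\in U),\qquad \sum_zs_za_za_z^T\succ|Z|^2-\tfrac12I. \tag{4.5}$$

The second inequality holds on all of $\mathbb R^n$.

*Step 2: fractional assignment.* Let $F=\{1,\dots,n\}$. Let $T$ consist of $0$ and one new node $z^*$ for each $z$ with $s_z>0$. Join distinct $x,y\in F\cup\{0\}$ with weight $2w_{xy}$ and sign $\sigma_{xy}$. Join $x\in F$ to $z^*$ with weight $s_zw_{xz}$ and sign $\sigma_{xz}$.

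The Cauchy–Schwarz inequality gives

$$(a_z^Tv)^2=\frac1{m_z}\Bigl(\sum_xw_{xz}f_x\Bigr)^2\le\sum_xw_{xz}f_x^2 .$$

Also $2(I-|Z|)\succeq I-|Z|^2$. By (4.5), every $v\ne0$ therefore satisfies

$$2\,v^T(I-|Z|)v+\sum_zs_z\sum_xw_{xz}f_x^2>\tfrac12\|v\|^2 .$$

This is (4.1) for the new network, with $\lambda=1/2$.

Apply Lemma 4.3. For $v\in U$, extend $f$ by $f_{z^*}=c_z$, which is linear in $v$. From (4.2), (4.4) and (4.5),

$$\sum_xm_x\,\mathbb E(f_x-\eta_xf_{t_x})^2\le2\Bigl(2\,v^TLv+\sum_zs_zQ_z(v)\Bigr)\le88\,v^TLv. \tag{4.6}$$

*Step 3: aggregates.* Apply Lemma 4.4 with $\theta=5$ to the forms $m_x(f_x-\eta_xf_{t_x})^2/88$ on $U$. It selects a pair $(t_x,\eta_x)$ for all but at most $16k$ nodes.

Make each exceptional node a singleton, with entry $\varphi_x$. Give a zero row to each node with $t_x=0$. For each $z^*$ that was selected, form an aggregate from the nodes with $t_x=z^*$, with entries $\eta_x\varphi_x$. The number of aggregates is

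$$n_1\le\lceil100k\rceil+16k\le117k .$$

Let $\pi_1$ be the associated projector. Its range contains the vector equal to $v_x$ at the exceptional nodes and to $\eta_x\varphi_xf_{t_x}$ at the others. Hence $\|(I-\pi_1)v\|^2\le880\,v^TLv$ on $U$. On $U^\perp$ the same bound holds with constant $2$. The two spaces are $L$-orthogonal, so the triangle and Cauchy–Schwarz inequalities give

$$I-\pi_1\preceq882\,L. \tag{4.7}$$

### 4.3. Reducing the number of aggregates

If $n_1\le\lceil(1+\varepsilon)k\rceil$, we are done. Otherwise let $P_1$ be the aggregation just constructed, with its columns normalized. Let $\varphi'$ be the vector of their original norms, and set $Z'=P_1^TZP_1$. Since $|P_1|\varphi'\le\varphi$ and $|P_1|^T\varphi=\varphi'$, we have

$$|Z'|\varphi'\le\varphi',\qquad \|Z'\|_F^2\le k .$$

The matrix $G=I-|Z'|^2$ satisfies $0\preceq G\preceq I$ and $\operatorname{tr}G\ge n_1-k$. Apply Lemma 4.5 with $\delta=\varepsilon k/(4(n_1-k))<1/4$. It yields a set $F$ with

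$$|F|\ge\lfloor(1-2\delta)(n_1-k)\rfloor=n_1-\lceil k+\varepsilon k/2\rceil$$

and

$$(I-|Z'|)_{FF}\succeq\tfrac12G_{FF}\succeq\frac{\varepsilon^2k^2}{32\,n_1(n_1-k)}\,I\succ\lambda I,\qquad \lambda=\frac{\varepsilon^2}{32\cdot117^2}.$$

Form the network of (4.4) for $(Z',\varphi')$, and let $T$ consist of $0$ and the nodes outside $F$. The last display is (4.1). Lemma 4.3 thus gives a fractional assignment whose total error is at most $\lambda^{-1}v^T(I-Z')v$ for all $v\in\mathbb R^{n_1}$.

Apply Lemma 4.4 on $\mathbb R^{n_1}/\ker(I-Z')$ with $\theta=4680/\varepsilon$. There are at most $20n_1/\theta\le\varepsilon k/2$ exceptions. Form aggregates as in Step 3, placing each node $t\notin F$ in the aggregate of the nodes assigned to it, with entry $\varphi'_t$. This gives an aggregation $P_2$ with at most

$$\lceil k+\varepsilon k/2\rceil+\lfloor\varepsilon k/2\rfloor\le\lceil(1+\varepsilon)k\rceil$$

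columns. Its projector satisfies

$$I-\pi_2\preceq\frac{\theta+5}{\lambda}(I-Z')\preceq C\varepsilon^{-3}P_1^TLP_1. \tag{4.8}$$

Set $\hat P=P_1P_2$. This is an aggregation with nonzero entries $\pm\varphi_x$, and no negative sign occurs if $Z\ge0$. Its projector is $\pi=P_1\pi_2P_1^T$, so

$$\|(I-\pi)v\|^2=\|(I-\pi_1)v\|^2+\|(I-\pi_2)P_1^Tv\|^2 .$$

By (4.8), the last term is at most $C\varepsilon^{-3}(\pi_1v)^TL(\pi_1v)$. Since $L\preceq2I$,

$$(\pi_1v)^TL(\pi_1v)\le2\,v^TLv+4\|(I-\pi_1)v\|^2 .$$

Now (4.7) proves (3.1). The construction uses polynomially many matrix operations and searches over lists of polynomial length. This completes the proof of Theorem 3.1. ∎

## 5. Diagonally dominant matrices

### 5.1. Analysis

Condition (3.4) holds for SPD diagonally dominant matrices, whatever the signs of their off-diagonal entries, and for all SPD M-matrices. In these cases a suitable $Z$ is explicit, and no semidefinite program has to be solved.

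**Theorem 5.1.** *Let $A=A_h+A_r$ be SPD, with $A_h$ generalized diagonally dominant and $A_r\succeq0$. Let $t>0$ and $k\ge1$ satisfy*

$$\operatorname{tr}\exp(-2tD^{-1}A_h)\le k .$$

*Then there is an aggregation with at most $\lceil(1+\varepsilon)k\rceil$ aggregates and $\mu_D(P)\le C\varepsilon^{-3}t$. It can be taken piecewise constant if $A_h$ is diagonally dominant with nonpositive off-diagonal entries.*

*Proof.* The matrix $H=D^{-1/2}A_hD^{-1/2}$ satisfies (3.4) for some $\varphi$. For $\alpha\ge\max_xH_{xx}$, this gives $|\alpha I-H|\varphi\le\alpha\varphi$. Expanding

$$Z=e^{-tH}=e^{-t\alpha}\sum_{j\ge0}\frac{t^j}{j!}(\alpha I-H)^j$$

shows that $|Z|\varphi\le\varphi$. Furthermore, $\|Z\|_F^2\le k$ and $I-Z\preceq tH\preceq t\hat A$. Theorem 3.1 and (2.3) give the bound. Under the last assumption, $Z\ge0$ and we may take $\varphi=D^{1/2}\mathbf 1$. ∎

Traces of powers of a random walk have been used in graph partitioning to find sets of small expansion [1]. Here the trace lets us compare aggregation with the unrestricted optimum (2.2).

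**Corollary 5.2.** *Let $A$ be SPD and generalized diagonally dominant, let $\lambda_i=\lambda_i(D^{-1}A)$, and let $1\le k<n$ be an integer. There is an aggregation with at most $\lceil(1+\varepsilon)k\rceil$ aggregates and*

$$\mu_D(P)\le C\varepsilon^{-3}\,\ln\Bigl(\frac{3n}{\varepsilon k}\Bigr)\,\frac1{\lambda_{k+1}}. \tag{5.1}$$

*If $\lambda_i\ge\lambda\,(i/k)^\gamma$ for all $i>k$, with $\lambda,\gamma>0$, the right side can be replaced by $c(\varepsilon,\gamma)/\lambda$, where $c$ depends only on $\varepsilon$ and $\gamma$.*

*Proof.* For $t=\ln(3n/(\varepsilon k))/(2\lambda_{k+1})$,

$$\sum_ie^{-2t\lambda_i}\le k+ne^{-2t\lambda_{k+1}}=(1+\varepsilon/3)k .$$

Apply Theorem 5.1 with $A_r=0$ and with $\varepsilon/3$ in place of $\varepsilon$, noting that $(1+\varepsilon/3)^2\le1+\varepsilon$.

Under the growth assumption, the sum is at most $k+k\int_1^\infty e^{-2t\lambda s^\gamma}ds$. The integral is at most $\varepsilon/3$ once $t\lambda$ exceeds a constant depending only on $\varepsilon$ and $\gamma$. ∎

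For fixed $\varepsilon$ and fixed coarsening ratio $n/k$, the loss in (5.1) is thus a constant, whatever the graph and the coefficients.

### 5.2. Discrete PDEs

For diagonally dominant matrices on grids, the splitting of [18] makes the construction local.

**Corollary 5.3.** *Let $A$ be SPD and diagonally dominant. Suppose that its graph is given with a partition into at most $r$ pieces, each of at most $b$ nodes, with at most $r$ edges between pieces. For any given $t>0$, one can compute in $n\,b^{O(1)}$ operations, up to an absolute factor, an aggregation with*

$$n_c\le(1+\varepsilon)\operatorname{tr}\exp(-2tD^{-1}A)+4r,\qquad \mu_D(P)\le C\varepsilon^{-3}t .$$

*Proof.* For each edge $\{x,y\}$ between pieces, put $u_{xy}=e_x+\operatorname{sign}(A_{xy})e_y$. Let $A_r$ be the sum of the matrices $|A_{xy}|u_{xy}u_{xy}^T$. Then $A_h=A-A_r$ is block diagonal and diagonally dominant. Since $A_r$ has rank at most $r$, eigenvalue interlacing gives

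$$\operatorname{tr}\exp(-2tD^{-1}A_h)\le\operatorname{tr}\exp(-2tD^{-1}A)+r .$$

The matrix $Z$ in the proof of Theorem 5.1 is block diagonal. Apply Theorem 3.1 to each block $Z_j$, with $k=\max(1,\|Z_j\|_F^2)$. That block contributes at most $(1+\varepsilon)\|Z_j\|_F^2+2$ aggregates, at a cost polynomial in its size. Sum over the blocks. ∎

Consider a stencil of bounded width on a cubic grid of fixed dimension $d$. Boxes of side $\ell$ give $b=\ell^d$ and $r=O(n/\ell)$. The extra term $4r$ is at most $\varepsilon k$ for some $\ell=O(n/(\varepsilon k))$. The cost is therefore linear in $n$ when $\varepsilon$ and $n/k$ are fixed. Apart from diagonal dominance, no condition on anisotropy or coefficient jumps is needed.

### 5.3. Sharpness of the estimate

The logarithm in (5.1) is necessary, even with many more aggregates and arbitrary prolongation entries.

**Theorem 5.4.** *For every integer $d\ge24$ there are an SPD diagonally dominant M-matrix $A$ of order $n=2^d$ and an integer $k$, with $d/8\le\ln(n/k)\le d$, such that the following holds for $D=\operatorname{diag}(A)$. One has $\lambda_{k+1}(D^{-1}A)\ge1/2$, while every aggregation with $n_c\le\frac12e^{d/16}k$ satisfies $\mu_D(P)\ge d/500$.*

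*Proof.* Let $K$ be the adjacency matrix of the hypercube $\{\pm1\}^d$, and let $A_\beta=(d+\beta)I-K$ with $\beta>0$. The eigenvalues of $D^{-1}A_\beta$ are $(2j+\beta)/(d+\beta)$, with multiplicities $\binom dj$. Put $k=\sum_{j\le d/4}\binom dj$. Then $\lambda_{k+1}\ge1/2$, and Hoeffding's inequality gives $k\le ne^{-d/8}$.

Suppose that the last assertion fails for every $\beta>0$. The projectors of aggregations with at most $\frac12e^{d/16}k$ columns form a compact set. Letting $\beta\to0$, we obtain one such that

$$I-\pi\preceq\frac d{500}\Bigl(I-\frac1dK\Bigr). \tag{5.2}$$

It follows that $\pi\mathbf 1=\mathbf 1$. Hence the aggregates cover the cube, and $\pi$ averages over each of them. Let $c(x)\in\mathbb R^d$ be the centroid of the aggregate containing $x$. Apply (5.2) to the $d$ coordinate functions and sum, to obtain

$$\sum_x\|x-c(x)\|^2\le nd/250. \tag{5.3}$$

A vertex within squared distance $d/100$ of a point $c$ differs from a nearest vertex to $c$ in at most $d/100$ coordinates. There are at most $(100e)^{d/100}\le e^{d/16}$ such vertices. Over all centroids, their number is at most $\frac12e^{d/8}k\le n/2$. The left side of (5.3) is therefore at least $nd/200$, a contradiction. ∎

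## 6. Nested aggregations

In a multigrid hierarchy, each aggregate is a union of aggregates of the previous level. For piecewise constant prolongations, one such hierarchy is nearly optimal at all sizes, with quality measured on the finest grid. We use geometrically spaced thresholds, as is done in hierarchical clustering [7].

**Theorem 6.1.** *For every SPD matrix $A$ and positive diagonal $D$, one can compute piecewise constant aggregations $P_0,\dots,P_J$, each with $n$ rows and with nested decreasing ranges, that have the following property. For every integer $1\le k<n$, some $P_j$ has at most $\lceil(1+\varepsilon)k\rceil$ aggregates and*

$$\mu_D(P_j)\le C\varepsilon^{-5}\mu^c_{\rm agg}(k).$$

*The cost is polynomial in the same sense as in Theorem 3.2.*

*Proof.* For each $k$, apply the construction of Theorem 3.2 with $\varepsilon/2$. Let $\nu_k>0$ be the bound on $\mu_D$ given by the computed feasible point, so that $\nu_k\le C\varepsilon^{-3}\mu^c_{\rm agg}(k)$.

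Put $q=342/\varepsilon$ and $\tau_j=q^j\min_k\nu_k$, and stop at the first $J$ with $\tau_J\ge\max_k\nu_k$. The bounds on $\mu^c_{\rm rel}$ in the proof of Theorem 3.2 show that $J$ is polynomially bounded. Let $k_j$ be the least $k$ with $\nu_k\le\tau_j$, and let $\pi_j$ be the projector computed for $k_j$. Its rank $n_j$ is at most $\lceil(1+\varepsilon/2)k_j\rceil\le2k_j$.

We construct $P_j$, with scaled projector $\pi'_j$, so that

$$\operatorname{rank}\pi'_j\le\lceil(1+\varepsilon)k_j\rceil,\qquad I-\pi'_j\preceq q\tau_j\hat A. \tag{6.1}$$

Take $\pi'_0=\pi_0$, and suppose that (6.1) holds for $j-1$. Write $\varphi=D^{1/2}\mathbf 1$ and $m(G)=\sum_{x\in G}D_{xx}$. On an aggregate $G$ of $P_{j-1}$, the vector $\pi'_{j-1}v$ equals $g_G\varphi$ for a scalar $g_G$. Likewise $\pi_jv$ equals $c_H\varphi$ on each aggregate $H$ of $\pi_j$. Regard the nodes outside these latter aggregates as one further class, with $c_H=0$.

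Assign $G$ to $H$ with probability $m(G\cap H)/m(G)$. Since $q\tau_{j-1}=\tau_j$,

$$\sum_Gm(G)\,\mathbb E(g_G-c_H)^2\le\|\pi'_{j-1}v-\pi_jv\|^2\le4\tau_j\,v^T\hat Av .$$

Let $U$ be spanned by the first $n_j$ eigenvectors of $\hat A$. Apply Lemma 4.4 on $U$ with $\theta=80/\varepsilon$, which leaves at most $\varepsilon k_j/2$ exceptions. Keep the exceptional aggregates, leave out those assigned to the further class, and merge those assigned to the same aggregate $H$. This defines $P_j$ and gives the rank bound. For $v\in U$, orthogonality gives

$$\|(I-\pi'_j)v\|^2\le\bigl(1+4(\theta+5)\bigr)\tau_j\,v^T\hat Av .$$

On $U^\perp$, (2.2) gives $\|v\|^2\le\tau_j\,v^T\hat Av$. The two constants add, as in (4.7), and $2+4(\theta+5)\le q$. This proves (6.1).

Given $k$, take the least $j$ with $\nu_k\le\tau_j$. Then $k_j\le k$ and $\mu_D(P_j)\le q\tau_j\le q^2\nu_k$. ∎

## 7. Closing remarks

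For any SPD matrix and Jacobi smoothing, the program (3.2) bounds from below the two-grid constant of every aggregation with $k$ aggregates. With $\lceil(1+\varepsilon)k\rceil$ aggregates, this bound is attained up to a factor $C\varepsilon^{-3}$. When an aggregation method converges slowly, one can therefore decide in principle, up to these losses, whether a better choice of aggregates would help.

Several questions remain open. The best exponent of $1/\varepsilon$ in Theorem 3.1 lies between $1$ and $3$, and the constants have not been optimized. The construction does not enforce connected aggregates, and linear cost is proved only in the setting of Section 5.2. Finally, Theorem 6.1 concerns approximation on the finest grid and does not by itself bound the convergence of a multilevel cycle.
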